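# "Not All At Once, but On Time" – Tight Bounds on the Feedback Needed for Estimating the Number of Affected Nodes Under a Deadline

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A gateway has to estimate how many of $n$ nodes are affected by an event, with relative root-mean-square error $\varepsilon$, before a deadline that leaves room for $k\ge2$ rounds of feedback. We determine the expected number of messages this takes, for the worst set of affected nodes, in a synchronous loss-free network with equal delays. If $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $k\to\infty$, the optimum is

$$(1+o(1))\,(\varepsilon^{-2}+\Phi),\qquad \Phi=\sup_{m=1,2,\dots}\frac{e\,m\,n^{1/(k+m-1)}}{k+m-1}.$$

For bounded $k$ this expression is correct up to a constant factor. The lower bound allows identifiers, shared randomness, long messages and free broadcasts. The matching scheme broadcasts one START and at most one STOP. When $k=\Theta(\sqrt{\log n})$ and $\varepsilon^{-2}=O(\Phi)$, it is cheaper by a factor of $\Omega(\sqrt{\log n})$ than suppression by independent timers with any fixed distribution, including exponential timers and the NATO! scheme.

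***Index Terms*—**feedback implosion, group size estimation, deadlines, lower bounds

## I. INTRODUCTION

When one event affects many nodes of a large network, the gateway often needs to know their number but cannot afford a message from each. In the NATO! scheme of Cohen and Landau [7], affected nodes send report (RPRT) messages at random times in an interval of length $T$. The gateway broadcasts a STOP after $N$ RPRTs and infers the number of affected nodes from their times.

A STOP takes effect only after a round trip time $D$, and meanwhile the timers keep expiring. The scheme therefore pays for its deadline as well as for its precision. The choice of $T$ in view of the propagation time is left open in [7]. We ask how much feedback is necessary for given $T$, $D$ and precision, when any protocol is allowed.

Let $k=\lceil T/D\rceil$, and define

$$\Phi_m=\frac{e\,m\,n^{1/(k+m-1)}}{k+m-1},\qquad \Phi=\sup_{m=1,2,\dots}\Phi_m. \tag{1}$$

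Our main result (Theorem 2) concerns the synchronous loss-free model of Section II. When $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $k\to\infty$, the optimal expected number of messages is $(1+o(1))(\varepsilon^{-2}+\Phi)$. Thus the price of precision and the price of the deadline add up. To first order, no protocol can make the same messages pay for both.

In contrast, a fixed timer distribution with a STOP after $N$ RPRTs costs at least $\frac N4((2n/N)^{1/k}-1)$, so the two prices essentially multiply. Our scheme avoids this in two ways. The gateway draws the timer distribution itself at random, which makes large bursts rare for every group size. It then uses the STOP to request one final sample of the right size.

Section II describes the model and earlier work. Section III gives the scheme, and Section IV proves that it is optimal. Section V bounds what fixed timer distributions can achieve, and Section VI lists open questions.

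## II. THE MODEL AND RELATED WORK

### A. The model

We consider protocols that meet the following conditions.

**(M1)** There are $n\ge2$ nodes with identifiers. An unknown set $S$ of $r$ nodes is affected, and every node knows only its own status. All parties share a random string, independent of $S$, which includes their private coins.

**(M2)** Any node, affected or not, may send arbitrary messages during $[0,T)$. Its action at time $t$ may depend on its identifier, its status, the random string and everything sent by nodes up to time $t-D$. Gateway broadcasts are free, clocks are synchronized, and no message is lost.

**(M3)** After receiving these messages, the gateway outputs $\hat r$ such that $E(\hat r-r)^2\le\varepsilon^2r^2$ for every $S$. In particular, $\hat r=0$ almost surely when $S$ is empty.

The *cost* of a protocol is the maximum over $S$ of the expected number of messages sent by nodes. Let $M^*(n,k,\varepsilon)$ be the infimum of this cost.

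We call $[(j-1)D,jD)$ *round* $j$, for $j=1,\dots,k$. A node cannot react to a message from its current round. Conversely, a $k$-round protocol can be run by sending the messages of round $j$ at time $(j-1)D$. Hence $T$ and $D$ matter only through $k$. We assume $k\ge2$.

The following proposition describes the deadline term.

**Proposition 1:**

(a) $e\le\Phi\le e\,n^{1/k}$.

(b) If $k-1<\ln n$, the supremum in Eq. 1 is attained at some $m\le m^*+1$, where $m^*=(k-1)^2/(\ln n-k+1)$. If $k(k-1)\le\ln n$, then $\Phi=e\,n^{1/k}/k$.

(c) $\Phi=\Theta\big(n^{1/k}/\min\{k,\,1+(\ln n)/k\}\big)$.

(d) If $k\to\infty$ and $(\ln n)/k^2\to t\in(0,\infty)$, then $k\Phi/n^{1/k}\to\max_m m\,e^{1-(m-1)t}$.

**Proof:** Part (a) holds because $\Phi_m\le e\,n^{1/k}$ and $\Phi_m\to e$ as $m\to\infty$. For real $m>0$,

$$\frac{d}{dm}\ln\Phi_m=\frac{(k-1)^2-(\ln n-k+1)m}{m(k+m-1)^2}.$$

So, if $k-1<\ln n$, the function increases up to $m^*$ and then decreases. Also, $m^*\le1$ exactly when $k(k-1)\le\ln n$. This proves (b), and (c) in that range.

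If $k-1<\ln n<k(k-1)$, the peak value is $\Psi=(k-1)n^{1/(k-1)}/\ln n$. Here $\Psi/2\le\Phi_{\lfloor m^*\rfloor}\le\Phi\le\Psi$ and $n^{1/(k-1)}\le e\,n^{1/k}$, which gives (c). If $\ln n\le k-1$, both sides of (c) are $\Theta(1)$.

In (d), $m^*$ stays bounded, so we may take the limit for each $m$ separately. ∎

The maximizer in (d) changes from $m$ to $m+1$ at $t=\ln(1+1/m)$. The leading constant therefore passes through infinitely many regimes when $k$ is of order $\sqrt{\log n}$.

### B. Related work

Probabilistic polling for group size estimation appears in [3], [9]. Nonnenmacher and Biersack [13] suppress feedback using truncated exponential timers, which produce on the order of $n^{D/T}$ responses [10]. The authors of [12] optimize the timer distribution numerically. These schemes, like NATO!, use a fixed response distribution until the first report arrives. Section V shows that this restriction can cost an unbounded factor.

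The error that [7] brings close to 0 is the bias. The relative standard deviation of such order-statistics estimators is about $1/\sqrt N$ [2], and their optimality for a given set of order statistics is studied in [4]. For RFID counting, [5] proves lower bounds and stresses the use of a rough estimate followed by a precise one. We use this two-phase design too. However, [5] charges for time slots, including empty ones, whereas here silence is free. Our bound on the precision term adapts the sequential Cramér–Rao argument of Wolfowitz [14] and uses Haldane's estimator [11].

The randomization of our schedule comes from online bidding, where geometric bids are shifted at random, either fully [6] or partially [1]. Bids of the form $P(j+U)$ and the equation $BP'(y)=P(y+1)$ appear in [8]. Closest to our deadline term is [15], which studies bidding with a limited number of rounds in connection with exact sampling. It reports an exact finite-horizon optimum, with transitions as the number of rounds grows. We claim no priority for our schedule viewed as a bidding strategy, and we have not compared its constants with those of [15]. The feedback problem differs from bidding in three ways:

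- A bidding adversary chooses the threshold. Here it chooses only $S$, and the position of the first report is random, so bidding lower bounds do not carry over directly.
- Our lower bound covers all protocols, not only schedules.
- Bidding has no precision requirement, and hence no counterpart to the additivity in Theorem 2.

## III. THE ESTIMATION ALGORITHM

Let $B=k^{1/k}\Phi$. By Proposition 1(a), $B>e$. The timers are derived from the following function.

**Proposition 2:** There are a number $\lambda\ge\min\{k,\frac12\ln B\}$ and a positive, increasing, locally Lipschitz function $P$ on $\mathbb R$ such that

$$P(0)\le2,\qquad P(k-1)\ge kn,\qquad P(y+1)\ge BP(y), \tag{2}$$

and, for almost every $y$,

$$P(y+1)\le BP'(y),\qquad \lambda P(y)\le P'(y). \tag{3}$$

**Proof:** Let $\rho(x)=Bxe^{-x}$, and let $\lambda_m=(k+m-1)/m$ for $m\ge1$. Choose $\lambda_0\ge kn$ so large that $\rho(\lambda_0)\le1$. For every $m\ge0$,

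$$\rho(\lambda_m)^{k+m-1}e^{(k-1)\lambda_m}\ge kn. \tag{4}$$

Indeed, for $m=0$ the left-hand side is $(B\lambda_0)^{k-1}$. For $m\ge1$ it is $(B\lambda_m/e)^{k+m-1}$, and Eq. 4 follows from $B\ge k^{1/k}\Phi_m$.

Since $\rho(\lambda_m)\to B/e>1$, there is an $m\ge0$ with $\rho(\lambda_m)\le1<\rho(\lambda_{m+1})$. Set $\lambda=\lambda_{m+1}$, $\Lambda=\lambda_m$, $\alpha=\rho(\lambda)$ and $\beta=\rho(\Lambda)$. If $m=0$, then $\lambda=k$. Otherwise $e^\Lambda\ge B\Lambda\ge B$, and so $\lambda\ge\Lambda/2\ge\frac12\ln B$. Define

$$\varphi_i(y)=\alpha^ie^{\lambda y}+\beta^ie^{\Lambda y},\qquad P(y)=\inf_{i\in\mathbb Z}\varphi_i(y).$$

Clearly $P(0)\le\varphi_0(0)=2$. If $i\ge k+m$, the first term of $\varphi_i(k-1)$ is at least $kn$, by Eq. 4 for $m+1$. If $i\le k+m-1$, the second term is at least $kn$, by Eq. 4 for $m$. Thus $P(k-1)\ge kn$.

Every $\ln\varphi_i$ has its slopes in $[\lambda,\Lambda]$, so the same holds for $\ln P$. This gives the regularity of $P$ and the second part of Eq. 3.

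Since $\alpha e^\lambda=B\lambda$ and $\beta e^\Lambda=B\Lambda$, we have

$$\varphi_{i+1}(y+1)=B\varphi_i'(y)\ge B\varphi_i(y).$$

Taking the infimum completes Eq. 2. The same identity shows that, for $y<y'$,

$$\varphi_i(y')=\varphi_i(y)+\frac1B\int_y^{y'}\varphi_{i+1}(v+1)\,dv\ \ge\ P(y)+\frac1B\int_y^{y'}P(v+1)\,dv.$$

Taking the infimum over $i$ and letting $y'\downarrow y$ gives the first part of Eq. 3. ∎

Let $p(y)=P(y)/(kn)$. For $U\in[0,1)$, set

$$p_0=0,\qquad p_j=\min\{1,\,p(j-1+U)\}\quad(1\le j\le k).$$

By Eq. 2, $p_k=1$. The scheme has three parameters: a target sample size $N>0$, an integer $A\ge2$, and a threshold $a\in\{1,A\}$.

**Algorithm 1:** Executed by each affected node after START$(U)$.

- Draw $u$ uniformly from $(0,1)$, and set a timer for the round $j$ with $p_{j-1}<u\le p_j$.
- If no STOP has arrived by that round, send RPRT$(u)$.
- On receiving STOP$(c)$, cancel the timer. Using a fresh coin, send one final RPRT with probability $c$, whether or not an RPRT was sent before.

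**Algorithm 2:** Executed by the gateway. Draw $U$ uniformly from $[0,1)$ and broadcast START$(U)$. After each round $j$, let $R_j$ be the number of RPRTs received so far, and apply the first rule that fits. Below, $Y$ is the number of final RPRTs.

- If $p_j=1$, output $R_j$.
- *(Regular stop.)* If $R_j\ge A$, let $u_{(A)}$ be the $A$th smallest reported value. Broadcast STOP$(c)$ with $c=\min\{1,Nu_{(A)}/(A-1)\}$, and output $Y/c$.
- *(Cautious stop.)* If $R_j\ge a$, broadcast STOP$(c)$ with $c=\min\{1,ANp_j\}$. Output $(Y-1)^+/c$ if $c<1$, and $Y$ otherwise.
- Otherwise, wait for the next round.

Since $p_k=1$, a STOP is sent only after a round $j<k$, so the final RPRTs meet the deadline. For $r=0$ nothing is sent and the output is 0. From now on in this section, $r\ge1$.

**Proposition 3:** The expected number of RPRTs triggered by timers is at most $(a+2/k)B$.

**Proof:** Let $H_a(x)=\Pr(\mathrm{Bin}(r-1,x)<a)$ for $0\le x<1$, and $H_a(x)=0$ for $x\ge1$. Each binomial probability integrates to $1/r$, so

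$$\int_0^\infty rH_a(x)\,dx\le a. \tag{5}$$

By Eqs. 2 and 3, round 1 contributes at most

$$\frac{r}{kn}\int_0^1P(y)\,dy\le\frac Bk\big(P(0)-P(-1)\big)\le\frac{2B}k.$$

A node's timer triggers an RPRT in round $j+1$ only if $p_j<u\le p_{j+1}$ and fewer than $a$ other nodes drew values up to $p_j$. Averaging over $U$ and summing over $j=1,\dots,k-1$, the remaining rounds contribute at most

$$\int_0^{k-1}r\,p(y+1)H_a(p(y))\,dy\le B\int_0^{k-1}rH_a(p(y))\,p'(y)\,dy\le aB.\qquad∎$$

**Theorem 1:**

(a) For $a=A$, the estimate is unbiased, $E(\hat r/r-1)^2\le1/N$, and the cost is at most

$$\frac{A}{A-1}N+\Big(A+\frac2k\Big)B.$$

In particular, $M^*(n,k,\varepsilon)\le2\varepsilon^{-2}+5\Phi$ for all $n,k\ge2$ and $\varepsilon>0$.

(b) For $a=1$ and $AN\le B^2$, we have $E(\hat r/r-1)^2\le(1+8/A)/N$, and the cost is at most

$$\Big(\frac A{A-1}+\frac{A^2}{\lambda}\Big)N+\Big(1+\frac2k\Big)B.$$

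**Proof:** The first rule of Algorithm 2 makes no error, and neither does a stop with $c=1$. Given $c$, the count $Y$ is $\mathrm{Bin}(r,c)$.

*Regular stops.* These require $r\ge A$. Then $u_{(A)}$ is the $A$th order statistic of $r$ uniform variables, so

$$E\,u_{(A)}=\frac A{r+1},\qquad E\,\frac1{u_{(A)}}=\frac r{A-1}.$$

The output is conditionally unbiased, with relative variance $(1-c)/(rc)\le(A-1)/(Nru_{(A)})$. Regular stops thus contribute at most $1/N$ to $E(\hat r/r-1)^2$, and at most $NA/(A-1)$ to the expected number of final RPRTs. With Proposition 3 this proves (a). For its last claim, take $A=2$ and $N=\varepsilon^{-2}$, and use $k^{1/k}<1.5$.

*Cost of cautious stops.* Given $U$, a cautious stop after round $j$ has probability at most $H_A(p_j)$. By Eqs. 3 and 5, the final RPRTs of such stops contribute at most

$$AN\int_0^{k-1}r\,p(y)H_A(p(y))\,dy\le\frac{A^2N}{\lambda}.$$

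*Error of cautious stops.* Let $\mu=rc$. The quantity $E((Y-1)^+-\mu)^2$ is at most $E(Y-1-\mu)^2\le\mu+1$. It is also at most $E[Y(Y-1)]+\mu^2\le2\mu^2$. Writing $z_j=rp_j$, the conditional relative squared error of a cautious stop after round $j$ is therefore at most

$$2\min\{1,\,1/(ANz_j)\}.$$

Fix $U$. The probability of any RPRT by round $j$ is at most $z_j$. Split the rounds with $p_j<1$ into three classes:

- The rounds with $z_j\le1/(AN)$ have total stopping probability at most $1/(AN)$, so together they contribute at most $2/(AN)$.
- The rounds with $z_j\ge1$ together contribute at most $2/(AN)$.
- Each remaining round contributes at most $2/(AN)$. There are at most two of them, because $z_{j+1}\ge Bz_j$ when $p_{j+1}<1$, and $AN\le B^2$.

The total is at most $8/(AN)$, which proves (b). ∎

**Implementation Notes:**

1) The scheme uses no identifiers, and unaffected nodes stay silent. The only shared random value is $U$.

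2) Since $T>(k-1)D$, the transmissions of each round can be spread over a short window. The value $u$ can then be encoded in the transmission time, as in [7].

3) Theorem 1 bounds the expected feedback. It does not impose a hard limit on a single run.

## IV. LOWER BOUND ANALYSIS AND OPTIMALITY

Consider any protocol satisfying (M1)–(M3) with $\varepsilon\le1/2$, and let $M$ be its cost. We may assume $0\le\hat r\le n$. We first turn the protocol into a sampling procedure.

Fix the random string. The *transcript* of a round lists the messages sent by nodes in that round, with their senders and times. We say that a node is *probed* in round $j$ if it was not probed earlier and, given the earlier transcripts, its transmissions in round $j$ depend on its status.

By induction, the statuses of the nodes probed in rounds $1,\dots,j$ determine the transcripts of these rounds. They therefore determine the set probed in round $j+1$. Order the probes by round and then by identifier. The protocol now examines distinct nodes one at a time, stops after $\tau\le n$ probes, and outputs a function of the results.

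Let every node be affected independently with probability $\theta\le1/2$. The probe results are then independent Bernoulli$(\theta)$ variables. Let $Z$ be the number of probed nodes that are affected. A probed node transmits in at least one of its two states, and hence with conditional probability at least $\theta$. Thus

$$M\ge\theta E_\theta\tau=E_\theta Z=E_\theta\min\{Z,b\}+E_\theta(Z-b)^+ \tag{6}$$

for every $b\ge0$. We will charge the precision to the first term and the deadline to the second. Throughout, $\theta=e^{-s}$, and $\operatorname{avg}_\Sigma$ denotes the average over $s$ uniform in $\Sigma$.

**Proposition 4:** Let $b\ge3$ be an integer. Let $\Sigma$ be an interval of length at least 2 on which $\theta_-\le\theta\le\theta_+\le1/2$. If

$$\delta=\varepsilon+2(n\theta_-)^{-1/2}+(b-2)^{-1/2}\le\tfrac12,$$

then

$$\operatorname{avg}_\Sigma E_\theta\min\{Z,b\}\ge(1-\theta_+)(1-2\delta)^2/\delta^2.$$

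**Proof:** Write $\|\cdot\|$ for the $L^2$ norm. From (M3) and $\|r-n\theta\|\le\sqrt{n\theta}$ we get

$$\|\hat r/n-\theta\|\le\theta\big(\varepsilon+2(n\theta)^{-1/2}\big).$$

Extend the probe results to an infinite Bernoulli$(\theta)$ sequence, and let $\sigma$ be the position of its $b$th success. Summing negative binomial probabilities gives

$$E\,\frac{b-1}{\sigma-1}=\theta,\qquad E\,\frac{(b-1)(b-2)}{(\sigma-1)(\sigma-2)}=\theta^2.$$

Hence $(b-1)/(\sigma-1)$ has variance at most $\theta^2/(b-2)$.

Now stop after $\tau'=\min\{\tau,\sigma\}$ probes, having seen $Z'=\min\{Z,b\}$ successes. Let $\tilde\theta=(b-1)/(\sigma-1)$ if $\sigma\le\tau$, and $\tilde\theta=\hat r/n$ otherwise. The two error bounds give $\|\tilde\theta-\theta\|\le\delta\theta$.

Given the random string, an outcome of this procedure has probability $\theta^{Z'}(1-\theta)^{\tau'-Z'}$. The logarithmic derivative of this probability is $V=(Z'-\theta\tau')/(\theta(1-\theta))$. By Wald's identities,

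$$EV=0,\qquad EV^2=\frac{EZ'}{\theta^2(1-\theta)}.$$

Let $\mu(\theta)=E_\theta\tilde\theta$. Since $\tilde\theta$ and $\tau'$ are bounded, we may differentiate to get $\mu'(\theta)=E[(\tilde\theta-\theta)V]$. The Cauchy–Schwarz inequality yields

$$E_\theta Z'\ge(1-\theta_+)\,\mu'(\theta)^2/\delta^2.$$

Finally, $g(s)=e^s\mu(e^{-s})$ satisfies $|g-1|\le\delta$ on $\Sigma$, and $\mu'(e^{-s})=g(s)-g'(s)$. As $\Sigma$ has length at least 2, the average of $\mu'$ is at least $1-2\delta$. Jensen's inequality completes the proof. ∎

For the deadline term we spread $s$ over $K=k+m-1$ equally spaced windows. Each of the first $k-1$ rounds can handle one window's worth of values cheaply, which leaves $m$ windows' worth to be paid for.

Given an integer $m\ge1$ and a number $w\ge2$, put

$$\eta=e^{-w},\qquad W=w^2+2w,\qquad h=\frac{\ln(n/2)-W}{K},$$

and assume $h\ge W$. Let $\mathcal O$ be the union of the non-overlapping windows $[w+ih,\ w+ih+W]$, for $0\le i<K$. For $s\in\mathcal O$,

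$$\theta\le\eta,\qquad n\theta\ge2\eta e^h. \tag{7}$$

**Proposition 5:** If $b\ge0$ and $\xi=(1+b/\eta)e^{-h}\le1$, then

$$\operatorname{avg}_{\mathcal O}E_\theta(Z-b)^+\ge(1-2\varepsilon^2)(1-3\eta)(1-\xi)\,\frac{w}{w+2}\,e^{-(W+1)/k}\,\Phi_m.$$

**Proof:** Let $q_j$ be the number of nodes probed in rounds $1,\dots,j$ when $S$ is empty, with $q_0=0$. These numbers depend only on the random string. If node $i$ is not among the $q_k$ probed nodes, the output for $S=\{i\}$ is the same as for the empty set, namely 0. By (M3), this has probability at most $\varepsilon^2$. Thus $E(n-q_k)\le\varepsilon^2n$, and $q_k\ge n/2$ with probability at least $1-2\varepsilon^2$. Fix a random string for which this holds.

With probability $(1-\theta)^{q_j}$, none of the first $q_j$ nodes is affected. In that case round $j+1$ finds $\mathrm{Bin}(q_{j+1}-q_j,\theta)$ affected nodes. Splitting by the first round that finds an affected node, and using Jensen's inequality, we get

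$$E_\theta(Z-b)^+\ge\sum_{j=0}^{k-1}(1-\theta)^{q_j}\big(\theta(q_{j+1}-q_j)-b\big)^+. \tag{8}$$

Trim $w$ from both ends of every window, and call the resulting set $I$. It consists of $K$ closed intervals of length $w^2$ with spacing $h$, and $\max I=\ln(n/2)-h$. Let $x_j=\ln q_j$, where $\ln0=-\infty$. Let

$$G_j=I\cap[x_j,\ x_{j+1}-h],$$

and let $\gamma_j$ be the measure of $G_j$.

Since $\max I\le x_k-h$, a point of $I$ that lies in no $G_j$ lies in $(x_j-h,x_j)$ for some $1\le j\le k-1$. An interval of length $h$ meets $I$ in measure at most $w^2$. Therefore

$$\sum_{j=0}^{k-1}\gamma_j\ge Kw^2-(k-1)w^2=mw^2. \tag{9}$$

Suppose $\gamma_j>0$, and let $x=\min G_j$. Then $q_j\le e^x$ and $q_{j+1}\ge e^{x+h+\gamma_j}$. The interval $[x-w,x+w]$ lies in $\mathcal O$. As $s$ ranges over it, $z=e^{x-s}$ ranges over $[\eta,1/\eta]$, and

$$(1-\theta)^{q_j}\ge e^{-z/(1-\eta)},\qquad \theta(q_{j+1}-q_j)-b\ge ze^{h+\gamma_j}-z-b\ge(1-\xi)\,z\,e^{h+\gamma_j}.$$

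Since $|ds|=dz/z$, the integral over $\mathcal O$ of the $j$th term of Eq. 8 is at least

$$(1-\xi)\,e^{h+\gamma_j}\int_\eta^{1/\eta}e^{-z/(1-\eta)}\,dz\ \ge\ (1-\xi)(1-3\eta)\,e^{h+1}\gamma_j.$$

Here we used $e^\gamma\ge e\gamma$, and bounded the integral from below by $1-2\eta-e^{-1/\eta}\ge1-3\eta$.

Now sum over $j$ using Eq. 9, divide by the measure $KW$ of $\mathcal O$, and substitute $e^h\ge n^{1/K}e^{-(W+1)/k}$. Averaging over the random string gives the claim. ∎

We can now match the two bounds.

**Theorem 2:** Let $n\to\infty$, with $k=k(n)\ge2$, $\varepsilon=\varepsilon(n)\to0$ and $n\varepsilon^2\to\infty$. Then $M^*(n,k,\varepsilon)=\Theta(\varepsilon^{-2}+\Phi)$. If in addition $k\to\infty$, then

$$M^*(n,k,\varepsilon)=(1+o(1))\,(\varepsilon^{-2}+\Phi).$$

**Proof:** Apply Proposition 4 with $b=n$, $\theta_+=(n\varepsilon^2)^{-1/2}$ and $\theta_-=\theta_+/e^2$. Then $\delta=(1+o(1))\varepsilon$, so Eq. 6 gives

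$$M^*\ge(1-o(1))\,\varepsilon^{-2}. \tag{10}$$

Every subsequence has a further subsequence that falls under one of the following cases, so it suffices to treat them. Note that $B=(1+o(1))\Phi$ when $k\to\infty$.

*Case 1: $k$ is constant.* Eventually $\Phi=\Phi_1$. Proposition 5 with $m=1$, $w=2$ and $b=0$ gives $M^*=\Omega(\Phi)$. Eq. 10 and Theorem 1(a) then give the order of $M^*$.

*Case 2: $k\to\infty$ and $\varepsilon^2\Phi\to0$.* The lower bound is Eq. 10. For the upper bound, use Theorem 1(a) with $N=\varepsilon^{-2}$, letting $A\to\infty$ so slowly that $A\varepsilon^2\Phi\to0$.

*Case 3: $k\to\infty$ and $\varepsilon^{-2}=O(\Phi)$.* Now $B\to\infty$. Let $A\to\infty$ with $A^2=o(\min\{k,\ln B\})$, and set $N=(1+8/A)\varepsilon^{-2}$. Then $A^2/\lambda\to0$, and eventually $AN\le B^2$. Theorem 1(b) gives the upper bound.

For the lower bound, $\Phi\to\infty$ implies $k=o(\log n)$ by Proposition 1(a). By Proposition 1(b), $\Phi=\Phi_m$ for an $m$ with $m/K\to0$. Moreover $(\ln n)/K\to\infty$, because $\Phi_m\le e\,n^{1/K}$. Let $w\to\infty$ so slowly that

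$$W=o(k),\qquad W=o\big((\ln n)/K\big),\qquad e^{2w}m/K\to0,$$

and take $b=\lceil e^w\varepsilon^{-2}\rceil$. Then $h=(\ln n)/K-o(1)$, which eventually exceeds $W$, and

$$\varepsilon^{-2}e^{-h}=O(\Phi_me^{-h})=O(m/K).$$

It follows that $\xi\to0$, and Proposition 5 gives

$$\operatorname{avg}_{\mathcal O}E_\theta(Z-b)^+\ge(1-o(1))\,\Phi.$$

By Eq. 7, it also follows that $\theta\to0$ and $n\theta\varepsilon^2\to\infty$ uniformly on $\mathcal O$. Proposition 4 thus applies to every window with $\delta=(1+o(1))\varepsilon$, and gives

$$\operatorname{avg}_{\mathcal O}E_\theta\min\{Z,b\}\ge(1-o(1))\,\varepsilon^{-2}.$$

Both averages use the same $b$ and the same distribution of $\theta$, so by Eq. 6 they add. ∎

The same proof applies to the feedback suppression problem of [13] under a hard deadline. In this problem the gateway only has to learn whether any node is affected.

**Corollary 1:** Assume (M1) and (M2), $k\to\infty$ and $k=o(\log n)$. The optimal cost of deciding with certainty whether $r=0$ is $(1+o(1))\Phi$.

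**Proof:** For the upper bound, stop after the first RPRT, request no final RPRTs, and use Proposition 3 with $a=1$. For the lower bound, Proposition 5 used (M3) only to show $q_k\ge n/2$, and now $q_k=n$ almost surely. Since $\Phi\to\infty$ by Proposition 1(c), we can apply it with $b=0$ and with $m$ and $w$ as in Case 3. ∎

## V. THE EFFECT OF A FIXED TIMER DISTRIBUTION

It is shown in [7] that the timer distribution $F$ has no influence on the precision of NATO!. It does influence the number of RPRTs sent before the STOP arrives. We now bound this number for every choice of $F$.

**Theorem 3:** Suppose that the affected nodes draw independent timers from a fixed distribution $F$ on $[0,T)$, and that each reports when its timer expires unless a STOP has reached it. Suppose that no STOP is issued before $N$ RPRTs are received, where $1\le N\le n$. Then the cost $M$ satisfies

$$M\ge\frac N4\left(\Big(\frac{2n}N\Big)^{1/k}-1\right).$$

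**Proof:** Let $f_j$ be the probability that a timer is smaller than $jD$, so that $f_0=0$ and $f_k=1$. A node whose timer falls in round $j+1$ reports if fewer than $N$ other timers fall in earlier rounds. Hence, for $1\le r\le n$,

$$M\ge r\,(f_{j+1}-f_j)\Pr(\mathrm{Bin}(r-1,f_j)<N).$$

Let $g_j=\max\{f_j,N/(2n)\}$, and take $r=\lceil N/(2g_j)\rceil\le n$. The binomial variable has mean below $N/2$, so the probability is at least $1/2$ by Markov's inequality. Thus $f_{j+1}-f_j\le4Mg_j/N$, and so $g_{j+1}\le(1+4M/N)g_j$. The claim follows from $g_0=N/(2n)$ and $g_k=1$. ∎

This theorem gives two comparisons.

First, the basic NATO! gateway (Algorithm 2 of [7]) waits for $N=\Theta(\varepsilon^{-2})$ RPRTs. For constant $k\ge2$ and $\varepsilon^{-2}=n^{1/k}$, it costs $\Omega(n^{2/k-1/k^2})$ for every $F$. The optimum is $\Theta(n^{1/k})$.

Second, the case $N=1$ covers every rule that issues the STOP only after some report has arrived. This includes the anticipating gateway (Algorithm 3 of [7]) and the timers of [10], [12], [13]. All of them cost at least $((2n)^{1/k}-1)/4$. For $k=\Theta(\sqrt{\log n})$, Proposition 1(c) shows that this is $\Omega(\sqrt{\log n})\cdot\Phi$. In this range they lose a factor of $\Omega(\sqrt{\log n})$, both for detection and for estimation with $\varepsilon^{-2}=O(\Phi)$. This gap grows slowly, and we make no claim about its size in networks of moderate scale.

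## VI. CONCLUSIONS AND FUTURE WORK

We determined the expected feedback needed to estimate the number of affected nodes under a deadline, in a synchronous loss-free network with equal delays. For $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $k\to\infty$, it is $(1+o(1))(\varepsilon^{-2}+\Phi)$. One START and one STOP suffice to attain it, so the START/STOP architecture of NATO! is asymptotically optimal once each broadcast carries one number. The formula also tells a designer how to choose $T$: in this regime, the deadline is free to first order exactly when $\Phi=o(\varepsilon^{-2})$.

For bounded $k$ we have determined only the order of the optimum, and its leading constant remains open. It would also be useful to find the optimum when delays differ between nodes, and when RPRTs can collide or be lost.
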